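# Two Bits per Parameter: A Capacity Law for Reliable Knowledge in Every Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu and Li measured that language models hold about two bits of factual knowledge per parameter, with little dependence on the architecture or on whether weights have 8 or 16 bits. Expressive power imposes no such limit: deep networks with real weights can represent far more. We prove that a limit arises from *training*. Call a fact *reliably learned* if the model knows it whenever it receives its full share of training, however the other facts are down-weighted. For every architecture, and every training procedure that is continuous in the data weights, the expected reliable knowledge of random binary facts is **at most 2 bits per parameter, even with unlimited precision and training time**. Knowledge is measured by cross-entropy, and gradient descent attains the constant.

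**The law extends in three directions.**

- For arbitrarily correlated facts, each parameter buys on average at most one fact that cannot be guessed from the others.
- For facts with $D$ possible values, the bound becomes $D\,h(1/D)<\log_2(eD)$ bits per parameter, where $h$ is the binary entropy.
- Every real-analytic architecture with $r$ effective parameters, given generic prompts and a suitable readout, reliably learns $\sum_{j\le r}\binom Nj(D-1)^j$ of the $D^N$ knowledge bases by gradient descent. No continuous training procedure learns even one more.

## 1 Introduction

Allen-Zhu and Li [1] trained GPT-2, LLaMA and Mistral models on random facts and converted the loss into a count of stored bits. After long training, the count was close to twice the number of parameters. Changing the depth, deleting the MLP layers or rounding to int8 made little difference. Later experiments found other ratios on other data [3, 17]. This raises a basic question: *is there a limit on knowledge per parameter that holds for all architectures and precisions, and what is its constant?*

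Existing theory gives either a constant or generality. The perceptron stores two random labels per weight [7, 11], and sharp thresholds are known for linear associative memories [2], but these results use linearity. Constructions of fact-storing MLPs and transformers [9, 10, 18] are compared with a counting bound, which grows with the precision. Without a precision limit, $\tilde O(\sqrt N)$ parameters can represent $N$ labels [13, 22]. Sontag [20] showed, for a broad class of architectures, that *some* input sets of size $2P+2$ in general position cannot be shattered with $P$ parameters. This does not bound what is stored about a given set of queries.

In this paper we prove a law that is both general and sharp, by asking what training can deliver.

**Reliable Knowledge.** Facts in a corpus receive unequal amounts of training. We describe this by a *schedule* $w\in[0,1]^N$, where $w_i=1$ means that fact $i$ is fully exposed and $w_i=0$ means that it is absent. One would like a fully exposed fact to be learned whatever happens to the others. We therefore credit each fact with the smallest probability assigned to its true value over all schedules that fully expose it. Schedules only take data away. They never add false or irrelevant text.

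**Continuous Training.** We assume that the trained weights depend continuously on $w$ and do not depend on absent facts. Any fixed number of SGD or AdamW steps on a smooth network has these properties. We need no convexity, Lipschitz constant, margin or bound on the weights.

**Our results.** Let $P$ be the number of trainable parameters.

- SECTION 3: ONE PARAMETER, ONE UNGUESSABLE FACT.
  - RESULT 1: Suppose that on average $U$ facts cannot be guessed from the remaining ones. Then on average at least $U-P$ fully exposed facts are missed in the worst single training run.
- SECTION 5: THE BASE LAW.
  - RESULT 2: Expected reliable knowledge is at most $2P$ bits for binary facts, and at most $D\,h(1/D)P$ bits for $D$-valued facts.
- SECTION 6: THE ROLE OF TRAINING TIME.
  - RESULT 3: Logistic regression approaches 2 bits per parameter in polynomial time. A constant number of exposures suffices to recall 99% as many facts.
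- SECTION 7: THE ROLE OF ARCHITECTURE.
  - RESULT 4: All analytic architectures with the same number of effective parameters reliably learn exactly the same number of knowledge bases.
- SECTION 8: THE ROLE OF QUANTIZATION.
  - RESULT 5: The base law survives any post-processing of the weights. A version of Result 1 holds for arbitrary discontinuous algorithms.

*Remark* 1.1 (scope). Our upper bounds concern the worst schedule, which may depend on the facts and on the random seed. Some robustness requirement is unavoidable, since on the uniform schedule alone no architecture-free bound exists (Remark 4.2). We do not claim to derive the numerical value measured in [1]. Those datasets have large alphabets, for which Result 4 shows that more than 2 bits per parameter are attainable.

*Remark* 1.2 (closest work). Using the Borsuk–Ulam theorem against continuous parameter selection goes back to DeVore, Howard and Micchelli [8]; see also Yarotsky [23]. In work on replicability, Chase, Moran and Yehudayoff [5] and Blondal et al. [4] relate the topology of the space of realizable distributions to the VC dimension. Together with the Sauer–Shelah lemma, these ideas give the binary, error-free counting bound that serves as our warmup (Appendix A.1). Errors, larger alphabets and cross-entropy require a new topological statement, Lemma A.1. We count with it using the monomial method of Hanneke, Meng, Moran and Shaeiri [12] and Pabbaraju [19].

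## 2 Preliminaries

We write $\log$ for the base-2 logarithm and $t_+=\max(t,0)$. "Smooth" means $C^\infty$.

### 2.1 Knowledge

There are $N$ fixed queries, such as (name, attribute) pairs, and each has $D\ge2$ possible values. A *knowledge base* is a string $y\in[D]^N$. Unless stated otherwise, $y$ is uniformly random. This is the bioD data of [1] with the names and the candidate values made public, so we count only the knowledge carried by the values.

### 2.2 Models and Training

**Definition 2.1** (model). A *model* assigns to each $\theta\in\mathbb R^P$ and each query $i$ a distribution $p_i(\cdot\mid\theta)$ on $[D]$, continuously in $\theta$. It has *dimension at most $r$* if
$$p_i(a\mid\theta)=\sigma_{i,a}(f(\theta)),$$
where $f:\mathbb R^P\to\mathbb R^M$ is smooth with Jacobian of rank at most $r$ everywhere, and each $\sigma_i$ maps $\mathbb R^M$ continuously to distributions on $[D]$.

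Taking $f$ to be the identity shows that **one may always take $r=P$**. Frozen weights that do not depend on $y$ are free, so fine-tuning is included.

**Definition 2.2** (trainer). A *trainer* is a map $A:[D]^N\times[0,1]^N\to\mathbb R^P$ such that

- (T1) $A(y,w)$ is continuous in $w$;
- (T2) if $w_i=0$, then $A(y,w)$ does not depend on $y_i$.

*Example.* Multiply the loss of each text stating fact $i$ by $w_i$, where each text states one fact and is processed separately. Fix the initialization, minibatch order and number of steps. If the loss is continuously differentiable, as it is for GPT-2 and LLaMA, then SGD and AdamW in exact arithmetic are trainers. Gradient clipping and learning-rate schedules are allowed. For randomized procedures, our bounds hold for each seed.

## 3 Forgetting Lower Bound

To handle cross-entropy later, we let the model answer with a list.

**Definition 3.1.** Let $1\le\ell<D$. A *list rule of size $\ell$* consists of open sets $O_{i,a}\subseteq\mathbb R^M$ such that, for each $i$, no point lies in more than $\ell$ of $O_{i,1},\dots,O_{i,D}$. The run $(y,w)$ *misses* fact $i$ if $w_i=1$ and $f(A(y,w))\notin O_{i,y_i}$. Put
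$$\mathsf{miss}(y)=\max_{w\in[0,1]^N}\#\{i:\text{the run }(y,w)\text{ misses } i\}.$$

The default rule is *greedy decoding*: $\ell=1$, and $O_{i,a}$ is the set where $a$ is the unique most likely value. Partially exposed facts never count as missed.

For a distribution $\mu$ on $[D]^N$, define the number of *unguessable facts* by
$$U_\ell(\mu)=\sum_{i=1}^N\ \min_{\Lambda}\ \Pr_{y\sim\mu}\big[y_i\notin\Lambda(y_{-i})\big].$$
Here $\Lambda$ ranges over all maps that see the other $N-1$ facts and return $\ell$ guesses. For uniform $\mu$, $U_\ell=N(1-\ell/D)$.

> **Theorem 3.2** (Result 1). For every smooth $f$ of rank at most $r$, every trainer and every list rule of size $\ell$:
>
> (a) for every integer $k\ge0$,
> $$\#\{y:\mathsf{miss}(y)\le k\}\le\sum_{j\le r+k}\binom Nj(D-\ell)^j\ell^{N-j};$$
> (b) for every distribution $\mu$,
> $$\mathbb E_{y\sim\mu}\,\mathsf{miss}(y)\ge U_\ell(\mu)-r.$$

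Dividing (a) by $D^N$ gives, for uniform $y$,
$$\Pr[\mathsf{miss}(y)\le k]\le\Pr\big[\mathrm{Bin}(N,1-\ell/D)\le r+k\big].\tag{3.1}$$
Hoeffding's inequality then yields the following.

**Corollary 3.3** (binary case). *If $D=2$ and $N\ge(2+\varepsilon)P$, then with probability $1-e^{-\Omega_\varepsilon(P)}$ some schedule makes the model miss more than $\varepsilon P/4$ fully exposed facts at once.*

*Remark* 3.4 (why "2"). A parameter pays for one fact that guessing would get wrong. Guessing gets half of all random binary facts right, so a parameter supports two facts.

**Proof difficulties.** Real weights rule out counting parameter settings. For $D>2$, the learnable knowledge bases need not contain a Boolean cube of the size required for a sharp bound, so antipodal arguments fall short. With lists, two different values may legitimately share a weight vector. Finally, the missed facts can change with the schedule. Appendix A handles all three issues by one application of Stokes' theorem.

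## 4 Capacity Ratio

The value term in the bit count of [1] is $N\log D$ minus the total cross-entropy, that is, $\sum_i\log\big(D\,p_i(y_i\mid\theta)\big)$. We apply this formula to the guaranteed probabilities.

**Definition 4.1.** The *reliable knowledge* of $y$ is
$$\mathsf{bits}(y)=\sum_{i=1}^N\log\big(D\,p_i^*(y)\big),\qquad p_i^*(y)=\inf_{w:\,w_i=1}p_i\big(y_i\mid A(y,w)\big).$$
The *reliable capacity ratio* is $\mathsf{bits}(y)/P$.

If down-weighting other facts never hurts a fully exposed fact, the infimum is attained at $w=\mathbf 1$. In that case reliable knowledge equals the measured value term. In general it can be smaller.

*Remark* 4.2 (why "reliable"). At $w=\mathbf 1$ alone, gradient descent can store any number of bits in one parameter. Write $y_i=\pm1$. The numbers $\theta_y=\sum_i2^{-i}y_i$ are distinct and nonzero. Choose smooth logits $g_i$ equal to $2^{-i}\theta$ near $0$ and to the constant $By_i$ near each $\theta_y$. Gradient descent on the logistic loss, with step size 2, moves from $0$ to $\theta_y$ and stays there. The measured knowledge tends to $N$ as $B\to\infty$.

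## 5 Base Scaling Law

Define
$$C_D=D\,h(1/D)=\log D+(D-1)\log\frac D{D-1}.$$
Thus $C_2=2$ and $C_D<\log(eD)$.

> **Result 2** (proof in Appendix B). For every $N$, every model of dimension at most $r$ and every trainer:
>
> (a) $\mathbb E\,\mathsf{bits}(y)\le C_D\,r$;
>
> (b) $\Pr[\mathsf{bits}(y)\ge C_D(r+x)]\le e^{-2x^2/N}$ for every $x>0$.
>
> (c) For every $D$, the constant $C_D$ in (a) is the best possible.

In particular, **for binary facts the expected reliable capacity ratio is at most 2**. There is no lower-order term, and $N$ may be arbitrarily large compared with $P$. A model therefore gains nothing by knowing a little about very many facts.

## 6 Training Time vs Scaling Law

The constant 2 can be reached efficiently. Let $D=2$, write $y_i=\pm1$, and give query $i$ an independent frozen embedding $x_i\sim\mathcal N(0,I_P)$. Starting from $0$, run $E$ gradient steps of size $1/(3P)$ on
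$$L_{y,w}(\theta)=\sum_iw_i\ln\big(1+e^{-y_i\langle x_i,\theta\rangle}\big).$$
A fully exposed fact is thus seen $E$ times.

> **Result 3** (proof in Appendix C.1). Fix $\varepsilon\in(0,1)$ and let $N=\lfloor(2-\varepsilon)P\rfloor$. With probability $1-o(1)$ over $x$ and $y$ as $P\to\infty$:
>
> - for all $E\ge2$, $\mathsf{miss}(y)\le O_\varepsilon(P\ln^2E/E)$;
> - for $E=P^2$, $\mathsf{bits}(y)\ge N-O_\varepsilon(\ln^2P)$.

This follows from classical facts about the perceptron. With Result 2, it shows that the perceptron is asymptotically optimal for reliable binary knowledge among all architectures and trainers.

## 7 Model Architecture vs Scaling Law

We now show that other architectures are equally good. An *analytic architecture* is a real-analytic function $g:\mathbb R^P\times\mathbb R^d\to\mathbb R$ of the weights and an embedded prompt. One logit of a transformer built from softmax attention, GELU or SiLU, and layer normalization with a positive stabilizer is an example. Its number of *effective parameters* is
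$$r=\max_\theta\ \dim\operatorname{span}\{\nabla_\theta g(\theta,x):x\in\mathbb R^d\}\le P.$$
For any prompts $x_1,\dots,x_N$, the map $f(\theta)=(g(\theta,x_i))_i$ has rank at most $r$. Generic Jacobian rank is also the tool behind the interpolation results of [16].

Given an initialization $\theta_0$, frozen offsets $b_i$ and scales $\alpha,\beta>0$, use the readout
$$z_i(\theta)=\alpha\big(g(\theta,x_i)-g(\theta_0,x_i)\big)+b_i,\qquad p_i(a\mid\theta)\propto e^{-\beta(z_i(\theta)-a)^2/2}.\tag{7.1}$$
This adds no trainable parameters. The centering and scaling are those of lazy training [6].

> **Result 4** (proof in Appendix C.2). Let $g$ have $r$ effective parameters, with $1\le r\le N$, and put
> $$\Phi=\sum_{j\le r}\binom Nj(D-1)^j.$$
>
> (a) For any prompts, any continuous readout of $f$ and any trainer, at most $\Phi$ knowledge bases have $\mathsf{miss}(y)=0$.
>
> (b) For Lebesgue-almost every $(\theta_0,x,b)$, there are $\alpha,\beta$, a step size and a number of steps with the following property. Under gradient descent from $\theta_0$ on the weighted cross-entropy of (7.1), exactly $\Phi$ knowledge bases have $\mathsf{miss}(y)=0$. Each of them has $\mathsf{bits}(y)\ge N\log D-1$.

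Since $\Phi/D^N=\Pr[\mathrm{Bin}(N,1-1/D)\le r]$, every analytic architecture has a sharp threshold at
$$N=\frac D{D-1}\,r\quad\text{facts.}$$
Depth, width, gating and the presence of MLP layers affect this threshold only through $r$. They may affect the training time, which Result 4 does not bound. This agrees qualitatively with [1], where differences between architectures largely vanished under longer training.

At the threshold, the model stores $\frac D{D-1}\log D$ bits per effective parameter. This equals $C_D$ for $D=2$, and is within $\log e<1.45$ of it for every $D$.

## 8 Quantization vs Scaling Law

Rounding and hard routing are discontinuous, and real exposure counts are integers. To cover these, call an *algorithm* any map $B:[D]^N\times\{0,\dots,E\}^N\to\mathbb R^P$ such that $B(y,n)$ does not depend on $y_i$ when $n_i=0$. Two count vectors are *neighbors* if they differ by at most one in every coordinate.

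> **Result 5** (proof in Appendix D).
>
> (a) Result 2(a,b) holds with $r=P$ even if $\theta\mapsto p_i(\cdot\mid\theta)$ is an arbitrary function. In particular, it holds after any quantization of the trained weights.
>
> (b) Take any model of dimension at most $r$, any algorithm $B$ and any distribution $\mu$. For each $y$ there is a convex combination $\bar\theta(y)$ of outputs $B(y,n)$, over pairwise neighboring $n$, with the following property. In expectation over $y\sim\mu$, at least $U_1(\mu)-r$ facts receive all $E$ exposures in every one of these runs, yet greedy decoding from $\bar\theta(y)$ does not return them.

Suppose neighboring count vectors always give weights within distance $\tau$, in some norm. Then $\bar\theta(y)$ is within $\tau$ of an actual training output. So beyond the capacity, an algorithm must fail on some schedule, or produce weights that cannot tolerate a perturbation as small as the effect of one exposure per fact.

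## 9 Conclusion

For reliable binary knowledge, two bits per parameter is an exact limit that is independent of architecture, precision and training time. The underlying principle is that one parameter carries one unguessable fact.

Two questions remain open. For $D\ge3$, our example attaining $C_D$ has dimension $r$ but more than $r$ raw parameters. The best constant per raw parameter lies between $\frac D{D-1}\log D$ and $C_D$. Also, our proof does not say how common bad schedules are for practical models, or how to find them.

# Appendix

## A Proof of Theorem 3.2

### A.1 Warmup Example

Let $D=2$ with values $\pm1$, and let $F=\{y:\mathsf{miss}(y)=0\}$ under greedy decoding. Suppose $F$ shatters a set $S$ of size $P+1$. By (T1) and (T2), on schedules supported in $S$ the trainer is a continuous function of $u=(y_iw_i)_{i\in S}\in[-1,1]^S$.

The boundary of this cube is a $P$-sphere. By the Borsuk–Ulam theorem, some boundary points $u$ and $-u$ give the same weights. These two runs fully expose some fact with opposite values, so one of them misses it, a contradiction. Hence $F$ has VC dimension at most $P$, and the Sauer–Shelah lemma gives $|F|\le\sum_{j\le P}\binom Nj$.

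The main proof does not use this argument.

### A.2 The Key Lemma

**Lemma A.1.** *Let $F\subseteq\{y:\mathsf{miss}(y)\le k\}$, and let $S\subseteq[N]$ have size $r+k+1$. Suppose $c:[D]^S\to\mathbb R$ vanishes outside the projection $F|_S$ and satisfies*
$$\sum_{a\in[D]}c(a,y_{-j})\,a^m=0\qquad\text{for all } j\in S,\ y_{-j}\in[D]^{S\setminus\{j\}},\ 0\le m<\ell.\tag{A.1}$$
*Then $c=0$.*

*Proof.* Fix $y^\circ\in[D]^S$ and write $e_i(a)=\mathbb 1[a=y_i^\circ]$. We will express $c(y^\circ)$ as a sum of integrals of Jacobian determinants that all vanish.

For $y\in[D]^S$ and $w\in[0,1]^S$, let $\theta^y(w)$ be the output of the trainer when the facts outside $S$ have weight zero. This is well defined by (T2).

**Smoothing the trainer.** Let $d_{i,a}(z)=\min\{1,\operatorname{dist}(z,\mathbb R^M\setminus O_{i,a})\}$. This function is 1-Lipschitz and is positive exactly on $O_{i,a}$.

There is $\delta\in(0,1/2)$ such that, for all $y\in F|_S$ and all $w$, at most $k$ indices $i\in S$ satisfy
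$$w_i\ge1-\delta\quad\text{and}\quad d_{i,y_i}\big(f(\theta^y(w))\big)\le2\delta.$$
Otherwise, let $\delta\to0$ along a subsequence on which $y$ and a set of $k+1$ such indices are fixed and $w$ converges. The limiting run misses $k+1$ facts, contrary to the choice of $F$.

Replace each $\theta^y$ by its Bernstein polynomial
$$\tilde\theta^y(w)=\sum_{\nu\in\{0,\dots,n\}^S}\theta^y(\nu/n)\prod_{i\in S}\binom n{\nu_i}w_i^{\nu_i}(1-w_i)^{n-\nu_i}.$$
These converge uniformly as $n\to\infty$. Choose $n$ so that $z^y=f\circ\tilde\theta^y$ is within $\delta$ of $f\circ\theta^y$ for all $y\in[D]^S$. Then:

1. $z^y$ is smooth, and its Jacobian has rank at most $r$.
2. On the face $w_j=0$, $z^y$ does not depend on $y_j$, since only terms with $\nu_j=0$ survive.
3. For $y\in F|_S$ and any $w$, at most $k$ indices have both $w_i\ge1-\delta$ and $d_{i,y_i}(z^y(w))\le\delta$. Call these indices *exceptional*.

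**Encoding lists by polynomials.** Let $Z_{i,a}=\{d_{i,a}\ge\delta\}$, a closed subset of $O_{i,a}$. Fix $i$. For each $L\subseteq[D]$ of size $\ell$, let
$$V_L=\mathbb R^M\setminus\bigcup_{a\notin L}Z_{i,a}.$$
These open sets cover $\mathbb R^M$, because lists have size at most $\ell$. Take a smooth partition of unity $(\rho_L)$ subordinate to them. Let $q_L$ be the polynomial of degree less than $\ell$ that agrees with $e_i$ on $L$, and put
$$\pi_i(z,a)=\sum_L\rho_L(z)\,q_L(a).$$
This is a polynomial in $a$ of degree less than $\ell$, with coefficients smooth in $z$. If $z\in Z_{i,a}$ and $\rho_L(z)>0$, then $a\in L$. Hence
$$\pi_i(z,a)=e_i(a)\qquad\text{whenever } z\in Z_{i,a}.\tag{A.2}$$

**A map with vanishing Jacobian.** Take a smooth function $\chi$ with $\chi=0$ on $(-\infty,1-\delta]$ and $\chi(1)=1$. For every $y\in[D]^S$, define $h^y:[0,1]^S\to\mathbb R^S$ by
$$h_i^y(w)=\big(1-\chi(w_i)\big)\,\pi_i\big(z^y(w),y_i\big)+\chi(w_i)\,e_i(y_i).$$

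Let $y\in F|_S$, and suppose $i$ is not exceptional at $w$. Then either $\chi(w_i)$ vanishes near $w$, or $z^y$ stays in $Z_{i,y_i}$ near $w$. In both cases $h_i^y=\pi_i(z^y,y_i)$ near $w$, using (A.2) in the second case. So $\nabla h_i^y(w)$ lies in the row space of the Jacobian of $z^y$ at $w$.

At least $|S|-k=r+1$ indices are not exceptional, while this row space has dimension at most $r$. Writing $J$ for the Jacobian matrix, we obtain
$$\det Jh^y\equiv0\qquad\text{for all } y\in F|_S.\tag{A.3}$$

**Applying Stokes' theorem.** On $[0,1]\times[0,1]^S$ define
$$H_i^y(t,w)=t\,h_i^y(w)+(1-t)\,w_i\,e_i(y_i),\qquad\omega^y=\bigwedge_{i\in S}dH_i^y.$$
The form $\omega^y$ is closed. Its integral over the face $t=1$ is $\int\det Jh^y$. Its integral over $t=0$ is $\prod_ie_i(y_i)=\mathbb 1[y=y^\circ]$. Therefore
$$\int_{[0,1]^S}\det Jh^y\,dw-\mathbb 1[y=y^\circ]=\sum_{j\in S}\pm\Big(\int_{w_j=1}\omega^y-\int_{w_j=0}\omega^y\Big),\tag{A.4}$$
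with signs that do not depend on $y$.

On the face $w_j=1$, $H_j^y$ is the constant $e_j(y_j)$, so the integral is zero.

On the face $w_j=0$, property 2 shows that the functions $H_i^y$ with $i\ne j$ do not depend on $y_j$. On the same face,
$$H_j^y=t\,\pi_j(z^y,y_j)=\sum_{m<\ell}y_j^m\,u_m(t,w),$$
where the functions $u_m$ do not depend on $y_j$. Since $\omega^y$ is linear in $dH_j^y$, the integral $\int_{w_j=0}\omega^y$ is, for fixed $y_{-j}$, a polynomial in $y_j$ of degree less than $\ell$. By (A.1), its sum against $c$ is zero.

Now multiply (A.4) by $c(y)$ and sum over $y$. The right side vanishes. By (A.3), the left side equals $-c(y^\circ)$. ∎

### A.3 Main Proof

The monomial reduction below follows [12], and the count along lines follows [19]. Lemma A.1 replaces the combinatorial dimension hypothesis of those papers.

The monomials $y^m=\prod_iy_i^{m_i}$ with $0\le m_i<D$ form a basis of the real functions on $[D]^N$. Define the *height* of a monomial to be $\#\{i:m_i\ge\ell\}$.

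**Spanning part.** We claim that if $\mathsf{miss}\le k$ on $F$, then the monomials of height at most $r+k$ span the functions on $F$.

Let $|S|=r+k+1$, and consider the monomials in the variables of $S$ that have some exponent below $\ell$. A function $c$ on $F|_S$ orthogonal to all of them satisfies (A.1), because the monomials in $y_{-j}$ span all functions of $y_{-j}$. So $c=0$ by Lemma A.1. These monomials therefore span the functions on $F|_S$.

Given a monomial of height greater than $r+k$, choose $S$ among its variables with exponent at least $\ell$. Rewrite its $S$-part using the spanning set just found. On $F$, this expresses it as a combination of monomials of smaller height. Induction proves the claim.

There are $\binom Nj(D-\ell)^j\ell^{N-j}$ monomials of height $j$. This proves (a).

**Averaging part.** Now let $F\subseteq[D]^N$ be arbitrary, and put $F_k=F\cap\{\mathsf{miss}\le k\}$. A monomial basis for the functions on $F_{k-1}$ remains linearly independent on $F_k$. By the claim, it extends to a basis on $F_k$ by adding $|F_k\setminus F_{k-1}|$ monomials of height at most $r+k$. Starting from $F_{-1}=\emptyset$, we obtain a basis $\mathcal B$ on $F$ with
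$$\sum_{m\in\mathcal B}\operatorname{height}(m)\le\sum_{y\in F}\big(r+\mathsf{miss}(y)\big).$$

An *$i$-line* is a set of $D$ strings that agree outside coordinate $i$. A monomial with $m_i<\ell$ restricts on each $i$-line to a polynomial of degree less than $\ell$. By linear independence, $\mathcal B$ contains at most $\sum_\lambda\min(\ell,|\lambda\cap F|)$ such monomials, where $\lambda$ ranges over the $i$-lines. Since $|\mathcal B|=|F|$, at least $\sum_\lambda(|\lambda\cap F|-\ell)_+$ members of $\mathcal B$ have $m_i\ge\ell$. Summing over $i$ gives
$$\sum_{i}\sum_{i\text{-lines }\lambda}\big(|\lambda\cap F|-\ell\big)_+\le\sum_{y\in F}\big(r+\mathsf{miss}(y)\big).$$

Apply this to $F=\{y:\mu(y)>t\}$ and integrate over $t\in[0,1]$. The right side becomes $r+\mathbb E_\mu\mathsf{miss}(y)$. The term for $\lambda$ becomes $\mu(\lambda)$ minus the $\ell$ largest point masses on $\lambda$, which is the error of the best $\ell$ guesses on that line. So the left side becomes $U_\ell(\mu)$. This proves (b). ∎

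## B More on the Base Scaling Law

### B.1 Proof of Result 2(a,b)

We convert probabilities into lists by giving each value several copies, in the spirit of soft-decision decoding [14]. Put
$$s=(D-1)\log\frac D{D-1},\qquad C=C_D=\log D+s,\qquad G(p)=\frac{(\log(Dp)+s)_+}{C}.$$
With $G(0)=0$, the function $G$ is continuous and nondecreasing from $[0,1]$ to $[0,1]$.

We claim that every distribution $(p_a)$ on $[D]$ satisfies
$$\sum_aG(p_a)\le Ds/C.\tag{B.1}$$
Suppose $m\ge1$ terms are positive. By concavity of the logarithm, their sum is at most $(\varphi(m)+ms)/C$, where $\varphi(m)=m\log(D/m)$. The function $\varphi$ is concave, with $\varphi(D)=0$ and $\varphi(D-1)=s$. Hence $\varphi(m)\le(D-m)s$ for all integers $1\le m\le D$, which proves (B.1).

Fix a large integer $T$ and enlarge the alphabet to $[D]\times[T]$. Fact $i$ now has value $(y_i,t_i)$, where the $t_i$ are independent and uniform and the trainer ignores them. Define
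$$O_{i,(a,t)}=\{z:G(\sigma_{i,a}(z))>t/T\}.$$
At most $TG(\sigma_{i,a}(z))$ copies of $a$ are listed at $z$. By (B.1), this is a list rule of size $\ell=\lfloor TDs/C\rfloor$, and $1\le\ell<DT$ for large $T$.

Let $X=\#\{i:G(p_i^*(y))>t_i/T\}$. No run misses any of these facts, so $\mathsf{miss}\le N-X$. By (3.1), $\mathsf{miss}+r$ stochastically dominates $\mathrm{Bin}(N,1-\ell/(DT))$. Consequently, $X-r$ is stochastically dominated by $Y\sim\mathrm{Bin}(N,s/C)$.

On the other hand,
$$\mathbb E[X\mid y]\ge\sum_i\Big(G(p_i^*(y))-\frac1T\Big)\ge\frac{\mathsf{bits}(y)}C+\mathbb EY-\frac NT.$$
For any convex nondecreasing $\Psi$, Jensen's inequality now gives
$$\mathbb E\,\Psi\Big(\frac{\mathsf{bits}(y)}C-r-\frac NT\Big)\le\mathbb E\,\Psi(X-r-\mathbb EY)\le\mathbb E\,\Psi(Y-\mathbb EY).$$

Taking $\Psi(u)=u$ and letting $T\to\infty$ proves (a). For $\Psi(u)=e^{\lambda u}$, Hoeffding's lemma bounds the right side by $e^{\lambda^2N/8}$. Letting $T\to\infty$ and applying Markov's inequality with $\lambda=4x/N$ proves (b). ∎

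### B.2 Proof of Result 2(c)

Fix $\varepsilon\in(0,1/2)$, take $r$ large, and let $P=N=\lfloor(1-\varepsilon)Dr\rfloor$. The trainer outputs $\theta_i=w_i\mathbb 1[y_i=1]$. Choose a smooth $\psi\ge0$ that vanishes on $(-\infty,0]$ and has $\psi(1)=1$. Put
$$f_i(\theta)=\psi(\theta_i)\sum_{S\ni i,\ |S|=r}\ \prod_{j\notin S}\psi(\theta_i-\theta_j).$$
If $f_i(\theta)>0$, then $\theta_i$ strictly exceeds $N-r$ other coordinates. This holds for at most $r$ indices. Every other $f_i$ is at its minimum and has zero gradient. So $f$ has rank at most $r$.

Let $p_i(1\mid\theta)$ be $f_i(\theta)$ clipped to $[1/N,1-1/N]$, and spread the remaining mass uniformly over the other values.

Suppose $y$ contains $n_1\le r$ ones, and let $w_i=1$. If $y_i=1$, then $f_i\ge1$, by choosing $S$ to contain all the ones. If $y_i\ne1$, then $f_i=0$. Hence
$$\mathsf{bits}(y)=n_1\log D+(N-n_1)\log\frac D{D-1}+N\log(1-1/N).$$
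The event $n_1>r$ has exponentially small probability, and $\mathsf{bits}(y)\ge-N\log N$ always. Since $\mathbb En_1=N/D$,
$$\mathbb E\,\mathsf{bits}(y)=NC_D/D-O(1)=(1-\varepsilon)C_Dr-O(1).\qquad∎$$

## C More on Training Time and Architectures

We use the standard guarantee for gradient descent. If $L$ is convex with $(1/\eta)$-Lipschitz gradient, then $E$ steps of size $\eta$ from $0$ end at a point $u_E$ with
$$L(u_E)\le L(v)+\frac{\|v\|^2}{2\eta E}\qquad\text{for every } v.\tag{C.1}$$

### C.1 Proof of Result 3

Gardner's formula [11], proved for Gaussian patterns in [21], states the following. Let $\kappa\ge0$, and suppose $N/P$ converges to a limit below $1/\mathbb E(\kappa+Z)_+^2$, where $Z\sim\mathcal N(0,1)$. Then with probability $1-o(1)$ some unit vector $u$ satisfies $y_i\langle x_i,u\rangle\ge\kappa$ for all $i$.

This threshold tends to 2 as $\kappa\to0$, so it applies with some $\kappa=\kappa(\varepsilon)>0$. Also, with probability $1-o(1)$, the Gaussian matrix with rows $x_i$ has operator norm at most $3\sqrt P$. Then every $L_{y,w}$ has a $(9P/4)$-Lipschitz gradient.

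Apply (C.1) with $v=(\ln E/\kappa)u$. Simultaneously for all $w$,
$$L_{y,w}(\theta_E)\le\frac NE+\frac{3P\ln^2E}{2\kappa^2E}.$$
Each missed fact contributes at least $\ln2$ to the left side, which gives the first claim. For $E=P^2$, each fully exposed fact has loss $O_\varepsilon(\ln^2P/P)$ in every run. Summing over the facts gives the second claim. ∎

### C.2 Proof of Result 4

Part (a) is Theorem 3.2(a) with $\ell=1$ and $k=0$. We prove (b).

**General position.** Let $\phi_i=\nabla_\theta g(\theta_0,x_i)$. The Gram determinant of any $r$ of these vectors is an analytic function of $(\theta_0,x)$. By the definition of $r$ it is not identically zero, so it is nonzero almost everywhere. Thus, almost everywhere, the $\phi_i$ span a space $V$ of dimension $r$, and any $r$ of them form a basis of $V$.

Consider the hyperplanes
$$\{u\in V:\langle\phi_i,u\rangle+b_i=a+\tfrac12\},\qquad i\in[N],\ a\in[D-1].$$
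Those with the same index $i$ are disjoint. Any $j\le r$ with distinct indices meet in codimension $j$. A common point of $r+1$ with distinct indices would impose a nontrivial affine equation on $b$, so for almost every $b$ there is none.

By Zaslavsky's theorem [24], the number of regions of an affine arrangement is $\sum(-1)^{|\mathcal H|-\operatorname{codim}\bigcap\mathcal H}$, summed over subfamilies $\mathcal H$ with nonempty intersection. Here every term equals 1, and there are $\Phi$ terms.

Let $I_a$ be the open interval of real numbers whose unique nearest point in $[D]$ is $a$. The regions correspond to $\Phi$ distinct knowledge bases $y$, each with a vector $u_y$ such that $\langle\phi_i,u_y\rangle+b_i\in I_{y_i}$ for all $i$. Call these knowledge bases *realizable*.

**Training the linearized model.** The loss of value $a$ at output $z$ is
$$\lambda_a(z)=\ln\sum_{v\in[D]}\exp\Big(\tfrac\beta2\big[(z-a)^2-(z-v)^2\big]\Big).$$
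The exponents are affine in $z$, so $0\le\lambda_a''\le\beta^2D^2$. For $z\in I_a$, $\lambda_a(z)\to0$ as $\beta\to\infty$. Let
$$L_{y,w}(u)=\sum_iw_i\,\lambda_{y_i}\big(\langle\phi_i,u\rangle+b_i\big),\qquad\gamma=\frac{\ln2}{2N}.$$
Choose $\beta$ so that $L_{y,\mathbf 1}(u_y)\le\gamma/4$ for every realizable $y$. Set $1/\eta=\beta^2D^2\sum_i\|\phi_i\|^2$. By (C.1), a single $E$ gives $L_{y,w}(u_E)\le\gamma/2$ for all realizable $y$ and all $w$.

**Training the actual model.** Substitute $\theta=\theta_0+u/\alpha$. Gradient descent in $\theta$ with step size $\eta/\alpha^2$ is gradient descent in $u$ with step size $\eta$. As $\alpha\to\infty$, the function $z_i$ and its gradient in $u$ converge to $\langle\phi_i,u\rangle+b_i$ and $\phi_i$, uniformly on bounded sets. By induction over the $E$ steps, the iterates and the final loss converge to those of the linearized model, uniformly in $(y,w)$.

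For large $\alpha$, the final loss is therefore at most $\gamma$ for every realizable $y$ and every $w$. Each fully exposed fact then has probability at least $e^{-\gamma}>1/2$. This gives $\mathsf{miss}(y)=0$ and $\mathsf{bits}(y)\ge N\log D-1$. The procedure is a trainer, so by (a) no other knowledge base has $\mathsf{miss}(y)=0$. ∎

## D More on Quantization

*Proof of Result 5(a).* In Appendix B.1, continuity of the readout was used only to make the sets $O_{i,(a,t)}$ open. Take $f$ to be the identity, and consider instead
$$Q_{i,(a,t)}=\{A(y,w):\ w_i=1,\ y_i=a,\ G(p_i^*(y))>t/T\}.$$
These sets are compact by (T1). Every $\theta\in Q_{i,(a,t)}$ has $G(p_i(a\mid\theta))>t/T$. So by (B.1), for each $i$, any $\ell+1$ of them have empty intersection. By compactness, the same holds for sufficiently small open neighborhoods of them. Use these neighborhoods as the list rule. The facts counted by $X$ are still never missed, and the rest of the proof is unchanged. ∎

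*Proof of Result 5(b).* Interpolate multilinearly:
$$A(y,w)=\sum_{n}B(y,n)\prod_i\big(1-|Ew_i-n_i|\big)_+.$$
This is continuous in $w$ and is a convex combination over pairwise neighboring $n$. If $w_i=0$, only terms with $n_i=0$ appear, so $A$ is a trainer. If $w_i=1$, only terms with $n_i=E$ appear. Let $\bar\theta(y)=A(y,w)$ for a schedule $w$ attaining $\mathsf{miss}(y)$, and apply Theorem 3.2(b). ∎
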